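# Minimax Estimation of Semiparametric Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the alpha and beta functions of a conditional latent factor model can be estimated from $N$ assets and $T$ periods. Characteristics may be nonstationary, and the errors may have unknown cross-sectional and serial dependence. For additive functions of smoothness $\kappa>1$, the minimax squared $L^2$ error is $(NT)^{-2\kappa/(2\kappa+1)}+N^{-2}$, whatever the relative size of $N$ and $T$. If characteristics have the same distribution across assets, the rate for centered functions improves to $(N\min\{T,N^2\})^{-2\kappa/(2\kappa+1)}$. Both rates are attained by a modification of regressed-PCA that hedges the estimated factors with residual returns. The upper bound sharpens the convergence theorem of Chen, Roussanov, and Wang (2021) and admits much larger sieves.

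## 1 Introduction

A characteristic may predict returns because it measures risk exposure or because it measures mispricing. The two explanations can be separated only as precisely as the corresponding functions can be estimated. We study that precision in the model

$$y_{it}=\alpha(z_{it})+\beta(z_{it})'f_t+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}$$

The excess return $y_{it}$ and the $M$ characteristics $z_{it}$ are observed. The $K$ factors $f_t$, the pricing error $\alpha(\cdot)$ and the loadings $\beta(\cdot)$ are unknown. Both $K$ and $M$ are fixed.

Chen, Roussanov, and Wang (2021), henceforth CRW, regress returns on a $J$-dimensional sieve $\phi(z_{it})$ in each period and take principal components of the coefficients. Let $\xi_J=\sup_z\|\phi(z)\|$. Their Theorem 4.1 bounds the squared error of this *regressed-PCA* estimator of the sieve coefficients by

$$O_p\Big(\frac1{J^{2\kappa}}+\frac{J}{NT}+\frac{J}{N^2}\Big),\qquad\text{provided that } J^2\xi_J^2\log J=o(N). \tag{2}$$

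The first two terms would be present even with observed factors. The third prevents the bound from improving once $T$ exceeds $N$. The side condition forces $J=o(N^{1/3})$, which can exclude the best sieve size even when $T<N$.

We make three contributions. First, we construct an estimator, *hedged regressed-PCA*, whose analysis needs only $\xi_J^2\log J=o(N)$. For the usual sieves, and under a mild bound on the largest realized error variance, it replaces $J/N^2$ by $1/N^2+J/N^3$. If the basis functions have mean zero, the term $1/N^2$ disappears as well. Second, we show that regressed-PCA can incur an error of order $J/N^2$, so a sharper analysis of that estimator could not give these rates. Third, we prove matching lower bounds. They show that an error floor of $N^{-2}$ is unavoidable when the distribution of characteristics may differ across assets. Without such heterogeneity, centered functions are estimated with effective sample size $N\min\{T,N^2\}$.

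As an example, take $\kappa=2$. The bound (2) is never below $N^{-4/3}$. Our rate is $N^{-8/5}$ at $T=N$ and $N^{-2}$ for $T\ge N^{3/2}$. With identically distributed characteristics and centered functions, it reaches $N^{-12/5}$ at $T=N^2$.

The paper is related to three lines of work. Connor, Hagmann, and Linton (2012) and Fan, Liao, and Wang (2016) treat characteristics that are constant over time. Time-varying characteristics are studied by Kelly, Pruitt, and Su (2019), CRW, Chen (2022), Choi and Yuan (2025), and Beney and Filipović (2026). A linear version of (1) also appears in multi-task learning, with periods as tasks (Zhang et al., 2023; Niu et al., 2024). The noise assumptions in that literature exclude the dependence considered here.

Section 2 describes the estimator, and Section 3 interprets it. Section 4 states the results, and Section 5 concludes. Appendix A lists the assumptions, and Appendix B contains the proofs.

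## 2 Estimation Method

The source of the term $J/N^2$ is easiest to see when $K=1$, $\alpha=0$ and $\beta=B'\phi$ with $\|B\|=1$. The cross-sectional regression coefficients are then $\tilde Y_t=Bf_t+\tilde\varepsilon_t$. PCA regresses them on $\hat f_t\approx f_t+B'\tilde\varepsilon_t$. Its error therefore contains the time average of a product of two noises, whose squared sizes are $J/N$ and $1/N$.

Estimating the factor from a separate group of assets does not remove this product. If $\varepsilon_{it}=e_is_t$ and characteristics are constant, both noises are multiples of $s_t$ in every group. In that case, however, the residuals reveal $s_t$, and it can be removed from $\hat f_t$. Our estimator does this without a model for the dependence.

### 2.1 Hedged Regressed-PCA

Let $\alpha\approx a'\phi$ and $\beta\approx B'\phi$, where $a'B=0$ and $J$ is the total dimension of $\phi$. For vector time series $u$ and $v$, let $\bar u$ be the time average and put

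$$u^c_t=u_t-\bar u,\qquad \|u\|_T^2=\frac1T\sum_t\|u_t\|^2,\qquad \langle u,v\rangle=\frac1T\sum_tu_tv_t'.$$

Write $\phi_{it}=\phi(z_{it})$. Let $c_0$ be a lower bound on the eigenvalues of $Q_{it}=E[\phi_{it}\phi_{it}']$. Let $\nu\in[1,N]$ bound the order of $E\max_i\|\varepsilon_i\|_T^2$, as in Assumption A.3. Define

$$\gamma=\frac{\xi_J^2\log J}{N},\qquad \tau_l=\frac1{J^{2\kappa}}+\frac J{NT}+\frac{\nu\xi_J^2}{N^3}+\gamma^l\frac J{N^2},\quad l\ge0.$$

If $J^{-2\kappa}+J/(NT)\ge J/N^2$, the last term of (2) is harmless. We then let $\mathcal I$ contain all assets and skip Step 2 below. Otherwise, fix an integer $L\ge1$, order the assets by an independent uniform permutation $\pi$, and put $n=\lfloor N/(L+2)\rfloor$. Block $l\in\{0,\dots,L\}$ consists of positions $ln+1,\dots,(l+1)n$, and $\mathcal I$ is the set of assets in block $0$.

**Step 1 (pilot).** Let $\hat Q_t=|\mathcal I|^{-1}\sum_{k\in\mathcal I}\phi_{kt}\phi_{kt}'$. Set $W_t=\hat Q_t^{-1}$ if $\lambda_{\min}(\hat Q_t)\ge c_0/2$, and $W_t=0$ otherwise. Compute

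$$\tilde Y_t=W_t\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\phi_{kt}y_{kt}.$$

Let $\hat B_0$ contain $K$ leading orthonormal eigenvectors of $S=\langle\tilde Y^c,\tilde Y^c\rangle$. Apart from the trimming, this is regressed-PCA on $\mathcal I$.

**Step 2 (hedging).** For $l=1,\dots,L$, let $\hat P_{l-1}=\hat B_{l-1}\hat B_{l-1}'$ and $\check\theta_t=\bar{\tilde Y}+\hat P_{l-1}\tilde Y_t^c$. For each position $i$ in block $l$, with $k=\pi(i)$, form

$$\psi_{it}=W_t\phi_{kt}(y_{kt}-\phi_{kt}'\check\theta_t).$$

Each position receives an instrument $g_i=(g_{it})_{t\le T}$ with values in $\mathbb R^K$. Start from $g_{ln+1,t}=\hat B_{l-1}'\tilde Y_t^c$ and update by

$$g_{i+1,t}=g_{it}-\frac{\langle\psi_i,g_i\rangle'\,\psi_{it}^c}{N^3\tau_l+\|\psi_i\|_T^2}. \tag{3}$$

Let $\hat B_l$ contain the $K$ left singular vectors of the $J\times K$ matrix

$$\hat\Theta_l=\frac1n\sum_{i\in\text{block }l}\langle\check\theta+\psi_i,\,g_i\rangle. \tag{4}$$

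**Step 3 (output).** Let $\hat B$ be the last $\hat B_l$ computed, and let $\hat P=\hat B\hat B'$. Set

$$\hat a=(I_J-\hat P)\bar{\tilde Y},\qquad \hat\alpha=\hat a'\phi,\qquad \hat\beta=\hat B'\phi,\qquad \hat f_t=\hat B'\tilde Y_t. \tag{5}$$

### 2.2 Key Properties

The instrument for an asset uses only earlier assets. Conditional on *all* the errors, the leading noise in (4) is therefore a martingale, driven by the characteristics and the random order. Its variance is controlled by $\sum_i\|\langle\psi_i,g_i\rangle\|_F^2$.

Recursion (3) is the least-mean-squares filter of Widrow and Hoff (1960), in normalized form, applied to this sum. The filter satisfies a deterministic inequality (Hassibi, Sayed, and Kailath, 1996; Cesa-Bianchi, Long, and Warmuth, 1996). Combining that inequality with the martingale property lets us avoid mixing conditions and exponential tail bounds.

The estimator is explicit, and each pass costs $O(NTJ^2)$ operations. It treats $K$, $\kappa$, $\nu$ and $c_0$ as known.

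### 2.3 Comparing Methods

Chen (2022) accommodates large sieves through a nuclear norm penalty. The resulting bound for the loadings is derived from a bound for the whole coefficient matrix, and on the scale of (2) it is at least of order $1/N$. Beney and Filipović (2026) use a kernel version of this penalty and bound the mean squared error of fitted returns at order $N^{-1/2}$.

Choi and Yuan (2025) are closest in purpose. They debias regressed-PCA in a linear model and obtain asymptotic normality under conditions that include $T=o(N^3)$. Their errors are sub-Gaussian, independent across assets, and of equal variance within each period, which gives the bias a known form. We impose none of these three conditions.

Instruments built from a separate subsample go back to Angrist and Krueger (1995), and Anatolyev and Mikusheva (2022) use them in asset pricing. The correction $\psi_{it}$ resembles the whitened update of Zhang et al. (2023). The new ingredient here is the sequential adjustment of the instrument.

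## 3 Asset Pricing Interpretation

The initial instrument is the demeaned return on $K$ factor-mimicking portfolios. Besides the factors, these portfolios carry residual risk of order $N^{-1/2}$. By (3), each asset adds a small position in its residual managed returns, with the sign opposite to their current covariance with the instrument. This recalls the hedging of unpriced risk by Daniel, Mota, Rottke, and Santos (2020), although our aim is accuracy of the loadings and our hedge uses the full time series. The hedge matters, for example, when returns load on an omitted factor whose exposures are unrelated to the characteristics.

## 4 Econometric Analysis

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $P$ for the projector onto the columns of $B$. The symbol $\lesssim$ hides constants that depend only on $K,M,L,\kappa$ and the constants in the assumptions. All $O_p$ statements are uniform over models that share these constants.

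### 4.1 Asymptotic Properties

Let $\mu=\max_{i,t}\|E\phi_{it}\|$, which is bounded under Assumption A.1.

**Theorem 4.1.** *Let Assumptions A.1–A.3 hold. Let $N,J\to\infty$ with $\xi_J^2\log J=o(N)$, and let $T\ge K+1$ be arbitrary. Put $H=(\hat B'B)^{-1}$ and*

$$\rho^2=\frac1{J^{2\kappa}}+\frac J{NT}+\frac{\mu^2}{N^2}+\frac{\nu\xi_J^2}{N^3}+\gamma^L\frac J{N^2}.$$

*Then $H$ exists with probability tending to one, $H$ and $H^{-1}$ are $O_p(1)$, and the estimators in (5) satisfy*

$$\begin{aligned}
\|\hat a-a\|^2+\|\hat B-BH\|_F^2+\|\hat P-P\|_F^2&=O_p(\rho^2),\\
\frac1T\sum_t\|\hat f_t-H^{-1}f_t\|^2&=O_p\Big(\frac1{J^{2\kappa}}+\frac1N+\frac{J^2}{N^2T}\Big),\\
\sup_z|\hat\alpha(z)-\alpha(z)|^2+\sup_z\|\hat\beta(z)-H'\beta(z)\|^2&=O_p(\xi_J^2\rho^2).
\end{aligned}$$

The assumptions of CRW's Theorem 4.1 imply ours with $\nu=N$. For splines and Fourier series, where $\xi_J^2\asymp J$, the order of $\rho^2$ therefore never exceeds (2).

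Under CRW's growth condition, $\gamma J\to0$, so one pass suffices. If in addition the errors have bounded fourth moments and $\xi_J\lesssim J$, we may take $\nu=\sqrt N$. Since $\xi_J^4=o(N)$ in this case,

$$\rho^2\lesssim \frac1{J^{2\kappa}}+\frac J{NT}+\frac1{N^2}.$$

The same factor $J$ is gained in the corresponding term of the uniform bounds. The rate for the factors equals CRW's whenever $J^2\le NT$, which covers their range and every sieve size used below.

The next result shows that the gain requires a change of estimator.

**Proposition 4.1.** *Let $K=1$, $\alpha=0$, $\beta=B'\phi$ with $\|B\|=1$, and $f_t=(-1)^t$. Let $z_{it}=z_i$ satisfy Assumption A.1. Let $\varepsilon_{it}=e_is_t$, where the $e_i$ and $s_t$ are independent uniform signs, independent of the characteristics. Then Assumptions A.2 and A.3 hold with $\nu=1$. If $N,T,J\to\infty$ and $\gamma\to0$, there is $c>0$ such that regressed-PCA on all assets satisfies*

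$$\liminf\Pr\big(\|\hat P_0-P\|_F^2\ge cJ/N^2\big)\ge3/32.$$

### 4.2 Minimax Rates

Fix $\kappa>0$ and a sufficiently large constant $R$. Integrals and $L^2$ norms refer to Lebesgue measure on $[0,1]^M$. Let $\mathcal P_1$ be the class of models (1) with the following properties.

1. The paths $(z_{it})_{t\le T}$ are independent across $i$. Each $z_{it}$ has a density on $[0,1]^M$ with values in $[1/R,R]$.
2. Each of $\alpha,\beta_1,\dots,\beta_K$ is a sum of $M$ univariate functions, one for each coordinate, with $\kappa$-Hölder norm at most $R$. Moreover, $\int\alpha\beta=0$ and $\lambda_{\min}(\int\beta\beta')\ge1/R$.
3. Assumptions A.2(iii) and A.3 hold with $c_0=1/R$, $C_0=R$ and $\nu=\min\{N,1+N^2/T\}$.

This value of $\nu$ imposes no restriction when $T\le N$. For larger $T$, it is enough that $\max_i\operatorname{var}(\sum_t\varepsilon_{it}^2)\lesssim T$.

Let $\mathcal P_0\subset\mathcal P_1$ consist of the models in which $\int\alpha=0$, $\int\beta=0$, and the law of $z_{it}$ does not depend on $i$. That law is unknown and may change with $t$.

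Since $\beta$ is identified only up to rotation, let $\operatorname{dist}(\hat\beta,\beta)$ be the Hilbert–Schmidt distance between the $L^2$ projectors onto the spans of their components. Define

$$n_*=N\min\{T,N^2\},\qquad \delta_0=n_*^{-2\kappa/(2\kappa+1)},\qquad \delta_1=\delta_0+N^{-2}.$$

**Theorem 4.2.** *Let $N\to\infty$, let $T\ge K+1$, and let $j\in\{0,1\}$.*

*(A) Suppose that $n_*\le N^{2\kappa+1-\epsilon}$ for some $\epsilon>0$. If $\kappa>1$, this holds for every $T$. Use a piecewise polynomial sieve with $J\asymp n_*^{1/(2\kappa+1)}$ and a sufficiently large fixed $L$. For $j=0$, apply the estimator to differences between disjoint pairs of assets. Then, uniformly over $\mathcal P_j$,*

$$\|\hat\alpha-\alpha\|_{L^2}^2+\operatorname{dist}^2(\hat\beta,\beta)=O_p(\delta_j).$$

*(B) There is $c>0$ such that, with the infimum taken over all estimators,*

$$\liminf_{N\to\infty}\ \inf_{\hat\beta}\ \sup_{\mathcal P_j}\ \Pr\big(\operatorname{dist}^2(\hat\beta,\beta)\ge c\delta_j\big)\ge1/8.$$

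*The same bound holds for $\|\hat\alpha-\alpha\|^2_{L^2}$.*

For $\kappa>1$, we have $\delta_1\asymp(NT)^{-2\kappa/(2\kappa+1)}+N^{-2}$. The first term is Stone's (1985) rate for additive regression with $NT$ observations. It is attainable over $\mathcal P_1$ exactly when $T\lesssim N^{1+1/\kappa}$, and over $\mathcal P_0$ exactly when $T\lesssim N^2$.

Our lower bound for $\mathcal P_1$ also uses centered functions. The gap between the two classes is thus caused by heterogeneity in the laws of the characteristics. Centering in $\mathcal P_0$ only sets aside the levels of the functions, because differencing removes any term common to all assets. Without centering, the same estimator recovers the span of $\beta-\int\beta$ at rate $\delta_0$, provided that these centered loadings satisfy the eigenvalue bound.

## 5 Conclusion

For $\kappa>1$, we have found the $L^2$ minimax rates for the alpha and beta functions in panels of every shape. They are attained by hedging the regressed-PCA factors one asset at a time. For $\kappa\le1$, our upper and lower bounds match when $T\le N^{2\kappa-\epsilon}$. We do not claim that the uniform bounds of Theorem 4.1 are sharp. Adaptation to $\kappa$ and distribution theory for the hedged estimator remain open.

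## Appendix A – Assumptions

Fix constants $0<c_0\le C_0<\infty$ and $\kappa>0$.

**Assumption A.1 (Characteristics).** The paths $z_i=(z_{it})_{t\le T}$ are independent across $i$. All eigenvalues of every $Q_{it}$ lie in $[c_0,C_0]$.

Dependence over time is unrestricted, and $z_{it}$ may take values in any measurable space. The assumption implies $c_0J\le\xi_J^2$. It also implies $\|E[\phi_{it}U]\|^2\le C_0E[U^2]$ for every scalar random variable $U$, and in particular $\mu^2\le C_0$.

**Assumption A.2 (Functions and factors).**

(i) $\sup_z|\alpha(z)-a'\phi(z)|+\sup_z\|\beta(z)-B'\phi(z)\|\le C_0J^{-\kappa}$.

(ii) $a'B=0$, $\|a\|\le C_0$, and the eigenvalues of $B'B$ lie in $[c_0,C_0]$.

(iii) The factors are nonrandom, $\|f\|_T^2\le C_0$, and $\Sigma_f=\langle f^c,f^c\rangle$ satisfies $\lambda_{\min}(\Sigma_f)\ge c_0$.

CRW require in addition that $\kappa>1/2$ and that the factors be bounded.

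**Assumption A.3 (Errors).** The error array has mean zero and is independent of the characteristics. Moreover,

$$\max_{i,t}\sum_j|E[\varepsilon_{it}\varepsilon_{jt}]|\le C_0,\qquad \frac1{NT}\sum_{i,j,t,s}|E[\varepsilon_{it}\varepsilon_{js}]|\,(1+\|f_t\|^2)\le C_0,$$

and $E\max_i\|\varepsilon_i\|_T^2\le C_0\nu$, where $1\le\nu\le N$.

The last condition always holds with $\nu=N$. Bounding a maximum by a Euclidean norm gives two better values, up to constants. Bounded fourth moments allow $\nu=\sqrt N$, and $\max_i\operatorname{var}(\sum_t\varepsilon_{it}^2)\lesssim T$ allows $\nu=1+\sqrt{N/T}$.

## Appendix B – Proofs of Theoretical Results

Put $\theta_t=a+Bf_t$. Then $y_{kt}=\phi_{kt}'\theta_t+r_{kt}+\varepsilon_{kt}$, where $r_{kt}$ is a function of $z_{kt}$ with $|r_{kt}|\le C_0J^{-\kappa}(1+\|f_t\|)$. Hence $\tilde Y_t=\theta_t+u_t$, where $u_t=\tilde r_t+\tilde\varepsilon_t$ and

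$$\tilde\varepsilon_t=\frac{W_t}{|\mathcal I|}\sum_{k\in\mathcal I}\phi_{kt}\varepsilon_{kt},\qquad \tilde r_t=\frac{W_t}{|\mathcal I|}\sum_{k\in\mathcal I}\phi_{kt}r_{kt}-\theta_t1\{W_t=0\}.$$

Let $x_t=P\tilde\varepsilon_t$ and $P^\perp=I_J-P$. We repeatedly use $\|W_t\|_2\le2/c_0$, $|\mathcal I|\asymp N$, and $\|\langle u,v\rangle\|_F\le\|u\|_T\|v\|_T$. We also use $\|\hat P_l-P\|_F^2=2\|P^\perp\hat B_l\|_F^2$.

### B.1 A Preliminary Rate of Convergence

We first extend (2) to our conditions. Like CRW, we start from the eigenvector equation.

**Theorem B.1.** *Under the conditions of Theorem 4.1,*

$$\|\hat P_0-P\|_F^2=O_p\Big(J^{-2\kappa}+\frac J{NT}+\frac J{N^2}\Big),\qquad \|\hat B_0'a\|^2=O_p\Big(J^{-2\kappa}+\frac1N\Big).$$

*Proof.* We have $\tilde Y^c=Bf^c+u^c$. By Lemma B.2,

$$\|u\|_T^2=O_p(J^{-2\kappa}+J/N)=o_p(1),\qquad \|Pu\|_T^2+\|a'u\|_T^2=O_p(J^{-2\kappa}+1/N).$$

Thus $\|S-B\Sigma_fB'\|_2=o_p(1)$, and Weyl's inequality gives $\lambda_K(S)\ge c_0^2-o_p(1)$. Multiply the eigenvector equation for $\hat B_0$ by $P^\perp$. Since $\|P^\perp SP^\perp\|_2\le\|u\|_T^2$, we obtain

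$$\big(\lambda_K(S)-\|u\|_T^2\big)\|P^\perp\hat B_0\|_F\le\|P^\perp SP\|_F\le\|B\|_2\|\langle u,f^c\rangle\|_F+\|u\|_T\|Pu\|_T.$$

Lemma B.2(iii) now gives the first claim. The second follows from $\lambda_K(S)\|\hat B_0'a\|\le\|Sa\|\le\|\tilde Y^c\|_T\|a'u\|_T$, where we used $a'B=0$. ∎

#### B.1.1 Technical Lemmas

**Lemma B.1.** *Let the random matrices $A_{kt}$ have a common size and be jointly independent of the errors.*

*(i) For each $t$, $E\|\sum_kA_{kt}\varepsilon_{kt}\|_F^2\le C_0\sum_kE\|A_{kt}\|_F^2$.*

*(ii) If $E\|A_{kt}\|_F^2\le v(1+\|f_t\|^2)$ for all $k,t$, then both $E\|\sum_{k,t}A_{kt}\varepsilon_{kt}\|_F^2$ and $\sum_kE\|\sum_tA_{kt}\varepsilon_{kt}\|_F^2$ are at most $C_0NTv$.*

*Proof.* Expand the squares. By independence, each term is at most

$$\tfrac12\big(E\|A_{kt}\|_F^2+E\|A_{js}\|_F^2\big)\,|E[\varepsilon_{kt}\varepsilon_{js}]|.$$

Sum these bounds, using symmetry and Assumption A.3. ∎

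For a set $\mathcal A$ of assets, let $Q_t^{\mathcal A}$ be the average of $Q_{kt}$ over $k\in\mathcal A$.

**Lemma B.2.** *The following bounds hold uniformly in $t$.*

*(i) $E\|\hat Q_t-Q_t^{\mathcal I}\|_2^2\lesssim\gamma$, $\ E\|(\hat Q_t-Q_t^{\mathcal I})P\|_F^2\lesssim\xi_J^2/N$, and $\Pr(W_t=0)\lesssim\min\{\gamma,J^{-2\kappa}\}$.*

*(ii) $E\|\tilde r\|_T^2\lesssim J^{-2\kappa}$. If a matrix $A$ depends only on $\pi$ and the characteristics, then $E\|A\tilde\varepsilon_t\|^2\lesssim E\|A\|_F^2/N$.*

*(iii) $E\|\bar u\|^2+E\|\langle u,f^c\rangle\|_F^2\lesssim J^{-2\kappa}+J/(NT)$.*

*Proof.* (i) We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $J\times J$ matrices with $\|S_k\|_2\le b$ and $\|\sum_kES_k^2\|_2\le v$, it gives

$$\Pr\Big(\Big\|\sum_kS_k\Big\|_2\ge s\Big)\le2J\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).$$

Condition on $\mathcal I$ and take $S_k=\phi_{kt}\phi_{kt}'-Q_{kt}$, $b=\xi_J^2$ and $v=C_0|\mathcal I|\xi_J^2$. Then

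$$\Pr\big(\|\hat Q_t-Q_t^{\mathcal I}\|_2\ge s\big)\le2J\exp\Big(-\frac{c\,s^2\log J}{\gamma(1+s)}\Big).$$

Integrating this tail gives the first bound. Taking $s=c_0/2$ and using $\gamma\to0$ gives the third. The second follows from independence and $E[\|\phi_{kt}\|^2\|P\phi_{kt}\|^2]\le C_0K\xi_J^2$.

(ii) A least squares projection is a contraction, so

$$\|\tilde r_t\|^2\le(2/c_0)\max_kr_{kt}^2+\|\theta_t\|^21\{W_t=0\}.$$

Part (i) gives the first claim. By Lemma B.1(i) and $W_t\hat Q_tW_t=W_t$, we have $E\|A\tilde\varepsilon_t\|^2\le C_0E\operatorname{tr}(AW_tA')/|\mathcal I|$, which gives the second.

(iii) For the contribution of $\tilde r$, use (ii) and the Cauchy–Schwarz inequality. For that of $\tilde\varepsilon$, use Lemma B.1(ii) with $v\asymp J/(NT)^2$. ∎

### B.2 Proof of Theorem 4.1

Suppose first that Step 2 is carried out. Then $J^{-2\kappa}+J/(NT)<J/N^2$. Since $\nu\le N$, it follows that $\tau_0+\mu^2/N^2=o(1/N)$. We prove by induction that

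$$\|\hat P_l-P\|_F^2=O_p(\tau_l+\mu^2/N^2). \tag{B.1}$$

Theorem B.1 covers $l=0$. Assume (B.1) for $l-1$, and note that $\gamma\tau_{l-1}\le\tau_l$ once $\gamma\le1$. Below, $i$ ranges over the positions in block $l$.

Let $\mathcal F_i$ be generated by the entire error array and by $\{\pi(j),z_{\pi(j)}:j\le i\}$. Put $\mathcal G=\mathcal F_{ln}$. Then $W_t$ and $\check\theta_t$ are $\mathcal G$-measurable. Each $g_i$ is $\mathcal F_{i-1}$-measurable and has time average zero.

*Initial errors.* Direct substitution gives $\check\theta_t-\theta_t=x_t+d_t$, where

$$d_t=(I_J-\hat P_{l-1})\bar u+(\hat P_{l-1}-P)(Bf_t^c+\tilde\varepsilon_t)+\hat P_{l-1}\tilde r_t.$$

By Lemma B.2 and the induction hypothesis,

$$\|x\|_T^2=O_p(1/N),\qquad \|d\|_T^2=O_p(\tau_{l-1}+\mu^2/N^2). \tag{B.2}$$

Let $G=\hat B_{l-1}'B$. Its singular values lie between $\sqrt{c_0}(1-\|\hat P_{l-1}-P\|_2)$ and $\sqrt{C_0}$. Define the ideal instrument $g_t^*=Gf_t^c$, and put $w_i=g_i-g^*$. Since $w_{ln+1}=\hat B_{l-1}'u^c$,

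$$\|w_{ln+1}\|_T\le\|\tilde r\|_T+\|x\|_T+\|\hat P_{l-1}-P\|_2\|\tilde\varepsilon\|_T=O_p(N^{-1/2}). \tag{B.3}$$

*Effect of hedging.* With $k=\pi(i)$,

$$\psi_{it}=W_t\phi_{kt}\big(\varepsilon_{kt}+r_{kt}-\phi_{kt}'x_t-\phi_{kt}'d_t\big). \tag{B.4}$$

Let $\Lambda=N^3\tau_l$, so that $\Lambda\ge\nu\xi_J^2$. Every $\|\psi_i\|_T^2$ is bounded by the $\mathcal G$-measurable variable

$$\Psi=C\xi_J^2\Big(1+\max_k\|\varepsilon_k\|_T^2+\xi_J^2\|x+d\|_T^2\Big)=O_p(\Lambda).$$

Let $V=\sum_i\|\langle\psi_i,g^*\rangle\|_F^2$. Lemma B.3 gives, for every realization,

$$\max_i\|w_i\|_T^2\le\|w_{ln+1}\|_T^2+\frac V\Lambda,\qquad \sum_i\|\langle\psi_i,w_i\rangle\|_F^2\le(\Lambda+\Psi)\Big(\|w_{ln+1}\|_T^2+\frac V\Lambda\Big).$$

By Lemma B.4, $E[V\mid\mathcal G]=O_p(N^2\tau_l)=O_p(\Lambda/N)$. The variables $\Psi$ and $w_{ln+1}$ are $\mathcal G$-measurable. Taking conditional expectations and using (B.3) therefore yields

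$$\max_i\|w_i\|_T^2=O_p(1/N),\qquad E\Big[\sum_i\|\langle\psi_i,g_i\rangle\|_F^2\,\Big|\,\mathcal G\Big]=O_p(N^2\tau_l). \tag{B.5}$$

*Decomposition of $\hat\Theta_l$.* Let $\mathcal R_i$ be the set of assets not among $\pi(1),\dots,\pi(i-1)$. It has at least $n$ elements. Given $\mathcal F_{i-1}$, the asset $\pi(i)$ is uniform on $\mathcal R_i$. By Assumptions A.1 and A.3, the characteristics of the assets in $\mathcal R_i$ retain their unconditional laws. Define

$$D_{it}=I_J-W_tQ_t^{\mathcal R_i},\qquad \ell_{it}=D_{it}x_t+\frac{W_t}{|\mathcal R_i|}\sum_{k\in\mathcal R_i}E[\phi_{kt}]\,\varepsilon_{kt},\qquad b_{it}=\frac{W_t}{|\mathcal R_i|}\sum_{k\in\mathcal R_i}E[\phi_{kt}r_{kt}].$$

By (B.4), $\check\theta_t+E[\psi_{it}\mid\mathcal F_{i-1}]=\theta_t+\ell_{it}+D_{it}d_t+b_{it}$. Because $\bar g_i=0$, we have $\langle\theta,g_i\rangle=B\langle f^c,g_i\rangle$. With $H_l=n^{-1}\sum_i\langle f^c,g_i\rangle$, it follows that

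$$\hat\Theta_l-BH_l=\underbrace{\frac1n\sum_i\langle\psi_i-E[\psi_i\mid\mathcal F_{i-1}],g_i\rangle}_{\mathcal T_1}+\underbrace{\frac1n\sum_i\langle\ell_i,g_i\rangle}_{\mathcal T_2}+\underbrace{\frac1n\sum_i\langle D_id,g_i\rangle}_{\mathcal T_3}+\underbrace{\frac1n\sum_i\langle b_i,g_i\rangle}_{\mathcal T_4}.$$

The summands of $\mathcal T_1$ are martingale differences, and they are bounded given $\mathcal G$. Their orthogonality and (B.5) give $\|\mathcal T_1\|_F^2=O_p(\tau_l)$.

For $\mathcal T_2$ and $\mathcal T_3$, write $g_i=Gf^c+w_i$ to get

$$\begin{aligned}
\|\langle\ell_i,g_i\rangle\|_F&\lesssim\|\langle\ell_i,f^c\rangle\|_F+\|\ell_i\|_T\|w_i\|_T,\\
\|\langle D_id,g_i\rangle\|_F&\lesssim\|d\|_T\Big\{\Big(\frac1T\sum_t\|D_{it}\|_2^2\|f_t^c\|^2\Big)^{1/2}+\|w_i\|_T\Big\}.
\end{aligned}$$

Average over $i$, and apply Lemma B.5, Markov's inequality, (B.2) and (B.5). The result is

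$$\|\mathcal T_2\|_F^2=O_p\Big(\frac J{NT}+\frac{\xi_J^2}{N^3}+\frac{\mu^2}{N^2}\Big),\qquad \|\mathcal T_3\|_F^2=O_p\Big(\gamma\tau_{l-1}+\frac{\gamma\mu^2}{N^2}\Big).$$

The remark after Assumption A.1 gives $\|b_i\|_T\lesssim J^{-\kappa}$, so $\|\mathcal T_4\|_F^2=O_p(J^{-2\kappa})$.

Altogether, $\|\hat\Theta_l-BH_l\|_F^2=O_p(\tau_l+\mu^2/N^2)$. By (B.5), $H_l=\Sigma_fG'+o_p(1)$. The smallest singular value $\sigma_K(\hat\Theta_l)$ is therefore at least $c_0^2-o_p(1)$. Since

$$\sigma_K(\hat\Theta_l)\|P^\perp\hat B_l\|_F\le\|P^\perp\hat\Theta_l\|_F\le\|\hat\Theta_l-BH_l\|_F,$$

(B.1) holds for $l$.

*The final estimators.* Let $e=\|\hat P-P\|_F$. Use (B.1) if Step 2 is carried out, and Theorem B.1 otherwise. In both cases,

$$e=O_p(\rho)\qquad\text{and}\qquad e^2=O_p\big(J^{-2\kappa}+J/(NT)+1/N\big)=o_p(1).$$

The singular values of $\hat B'B$ lie in $[\sqrt{c_0}(1-e),\sqrt{C_0}]$, which proves the claims about $H$. The identities

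$$\hat B-BH=(\hat P-P)BH,\qquad \hat a-a=(P-\hat P)\bar\theta+(I_J-\hat P)\bar u$$

and Lemma B.2(iii) give the first rate. The uniform rates follow from it and Assumption A.2(i).

Finally, $\hat f_t-H^{-1}f_t=\hat B'a+\hat B'u_t$. As in (B.3), $\|\hat B'u\|_T\le\|\tilde r\|_T+\|x\|_T+e\|\tilde\varepsilon\|_T$, whose square has the stated order. If Step 2 is skipped, Theorem B.1 bounds $\hat B'a$. Otherwise, $\|\hat B'a\|\le e\|a\|=O_p(N^{-1/2})$. ∎

#### B.2.1 Technical Lemmas

The following lemmas use the notation of the induction step.

**Lemma B.3.** *Let $\eta_i=(\Lambda+\|\psi_i\|_T^2)^{-1}$, so that $(\Lambda+\Psi)^{-1}\le\eta_i\le\Lambda^{-1}$. Then*

$$\|w_{i+1}\|_T^2+\eta_i\|\langle\psi_i,w_i\rangle\|_F^2\le\|w_i\|_T^2+\eta_i\|\langle\psi_i,g^*\rangle\|_F^2.$$

*Proof.* This is the least-mean-squares inequality cited in Section 2.2, and we reproduce its proof. Consider the map $Xg=\langle\psi_i,g\rangle$ on series with time average zero. Its norm is at most $\|\psi_i\|_T$, and its adjoint is $(X^*A)_t=A'\psi_{it}^c$. Thus (3) reads $w_{i+1}=w_i-\eta_iX^*Xg_i$. Since $\eta_i\|X\|^2\le1$,

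$$\|w_{i+1}\|_T^2\le\|w_i\|_T^2-2\eta_i\operatorname{tr}\{(Xw_i)'Xg_i\}+\eta_i\|Xg_i\|_F^2.$$

Substituting $Xg_i=Xw_i+Xg^*$ gives the claim. ∎

**Lemma B.4.** $E[V\mid\mathcal G]=O_p(N^2\tau_l)$.

*Proof.* We have $V\le C_0\sum_i\|\langle\psi_i,f^c\rangle\|_F^2$. We bound the contributions of the four terms of (B.4) separately.

For $\varepsilon_{kt}$, extend the sum to all $N$ assets. Lemma B.1(ii) with $v\asymp J/T^2$ bounds its expectation by $CNJ/T$.

The contribution of $r_{kt}$ is at most $CN\xi_J^2J^{-2\kappa}\lesssim N^2J^{-2\kappa}$.

For $x_t$, fix $i$ and let $k=\pi(i)$. The matrix $T^{-1}\sum_tW_t\phi_{kt}\phi_{kt}'x_tf_t^{c\prime}$ is linear in the errors. The coefficient of $\varepsilon_{jt}$ is

$$\frac{1\{j\in\mathcal I\}}{nT}\,W_t\phi_{kt}\,(\phi_{kt}'PW_t\phi_{jt})\,f_t^{c\prime}.$$

Condition on $\pi$ and the characteristics in block $0$, and use $E(\phi_{kt}'v)^2\le C_0\|v\|^2$ for fixed $v$. This shows that the coefficient has second moment at most $C\xi_J^2J\|f_t^c\|^2/(NT)^2$. By Lemma B.1(ii), the expected contribution summed over $i$ is at most $C\xi_J^2J/T\lesssim NJ/T$.

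For $d_t$, which is $\mathcal G$-measurable, the Cauchy–Schwarz inequality bounds the conditional expectation of each summand by

$$C\xi_J^2\,\frac1T\sum_tE\big[(\phi_{\pi(i)t}'d_t)^2\mid\mathcal G\big]\lesssim\xi_J^2\|d\|_T^2.$$

By (B.2), the sum over $i$ is $O_p\big(N^2(\gamma\tau_{l-1}+\xi_J^2/N^3)\big)$. All four contributions are therefore $O_p(N^2\tau_l)$. ∎

**Lemma B.5.** *Uniformly in $i$ and $t$, $\|D_{it}\|_2\lesssim1$, $E\|D_{it}\|_2^2\lesssim\gamma$, and*

$$E\|\ell_i\|_T^2\lesssim\frac{\xi_J^2}{N^2}+\frac{\mu^2}N,\qquad E\|\langle\ell_i,f^c\rangle\|_F^2\lesssim\frac J{NT}.$$

*Proof.* The first bound follows from $\|W_t\|_2\le2/c_0$. Each of $\mathcal I$ and $\mathcal R_i$ is a uniform random subset of size at least $n$, and $\|Q_{kt}\|_F^2\le C_0^2J$. Compare both averages with the average over all assets. The variance formula for sampling without replacement gives

$$E\|Q_t^{\mathcal I}-Q_t^{\mathcal R_i}\|_F^2\lesssim J/N\lesssim\xi_J^2/N.$$

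On $\{W_t\ne0\}$, we have $D_{it}=W_t(\hat Q_t-Q_t^{\mathcal R_i})$. Lemma B.2(i) now gives the second bound.

Since $x_t=0$ when $W_t=0$, we always have $D_{it}x_t=W_t(\hat Q_t-Q_t^{\mathcal R_i})P\tilde\varepsilon_t$. By the last display and Lemma B.2(i)–(ii), its second moment is at most $C\xi_J^2/N^2$. By Lemma B.1(i), the other term of $\ell_{it}$ has second moment at most $C\mu^2/N$.

Finally, $\langle\ell_i,f^c\rangle$ is linear in the errors, with coefficients that depend only on $\pi$ and the characteristics. Since $D_{it}$ is bounded, Lemma B.1(ii) applies with $v\asymp J/(NT)^2$. ∎

### B.3 Proof of Proposition 4.1

The errors are uncorrelated and have absolute value one, so the assumptions hold. By Lemma B.2(i), with probability tending to one, $W_t=W$ has eigenvalues in $[1/(2C_0),2/c_0]$. Condition on such characteristics and on $(s_t)$. Then $\tilde Y_t=Bf_t+\tilde es_t$, where $\tilde e=N^{-1}W\sum_i\phi(z_i)e_i$ has covariance $W/N$. Hence

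$$P^\perp SB=P^\perp\tilde e\,\big(\langle s^c,f^c\rangle+\|s^c\|_T^2\,B'\tilde e\big).$$

The quadratic form $\|P^\perp\tilde e\|^2$ has mean of order $J/N$ and variance $O(J/N^2)$. It therefore exceeds $cJ/N$ with probability tending to one.

The variable $B'\tilde e$ is symmetric, has variance of order $1/N$, and has kurtosis at most $3$. By the Paley–Zygmund inequality, it exceeds half its standard deviation with probability at least $3/32$, and so does its negative. Choose the direction that agrees with the sign of $\langle s^c,f^c\rangle$. Since $\|s^c\|_T^2\to1$ in probability, $\|P^\perp SP\|_F^2\gtrsim J/N^2$ with probability at least $3/32-o(1)$.

Finally, $(I_J-\hat P_0)S\hat P_0=0$ implies $\|P^\perp SP\|_F\le2\|S\|_2\|\hat P_0-P\|_F$, and $\|S\|_2=1+o_p(1)$. ∎

### B.4 Proof of Theorem 4.2

**(A)** Consider additive functions whose components are piecewise polynomials of degree $\lceil\kappa\rceil$ on a regular partition of $[0,1]$. Let $\phi$ be an $L^2$-orthonormal basis of this space, consisting of the constant and a vector $\phi^\circ$ of centered univariate functions. Then $\xi_J^2\asymp J$, and the density bounds give Assumption A.1.

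By Taylor's theorem, the $L^2$ projections $a_0'\phi$ and $B'\phi$ of $\alpha$ and $\beta$ have uniform error $O(J^{-\kappa})$. Since $\int\alpha\beta=0$, we have $\|B'a_0\|=O(J^{-2\kappa})$. As $B'\phi$ is bounded, $a=P^\perp a_0$ satisfies Assumption A.2. Orthonormality also gives

$$\|\hat\alpha-\alpha\|_{L^2}+\operatorname{dist}(\hat\beta,\beta)\lesssim\|\hat a-a\|+\|\hat P-P\|_F+J^{-\kappa}.$$

The choice of $J$ gives $\gamma\le N^{-c}$ for some $c>0$ and all large $N$. Take $L\ge1/c$. Because $\nu\le1+N^2/T$,

$$\rho^2\lesssim J^{-2\kappa}+\frac J{NT}+\frac J{N^3}+\frac{\mu^2}{N^2}\lesssim\delta_0+\frac{\mu^2}{N^2}.$$

This proves the claim for $\mathcal P_1$.

For $\mathcal P_0$, use the $\lfloor N/2\rfloor$ returns $y_{2k,t}-y_{2k-1,t}$ with basis $\phi^\circ(z_{2k,t})-\phi^\circ(z_{2k-1,t})$. The differenced panel has the same factors and the same coefficients on $\phi^\circ$, and it has $\mu=0$. Its second moment matrices equal $2\operatorname{var}(\phi^\circ(z_{1t}))$. For a unit vector $v$,

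$$R\ge\operatorname{var}(v'\phi^\circ(z_{1t}))\ge R^{-1}\min_c\int(v'\phi^\circ-c)^2=R^{-1}.$$

Assumptions A.1–A.3 therefore hold with adjusted constants. Apply Theorem 4.1, and set $\hat\alpha=\hat a'\phi^\circ$ and $\hat\beta=\hat B'\phi^\circ$.

**(B)** All functions below depend on the first characteristic only, which we denote by $z$. The other characteristics are independent uniform variables. Norms of functions are $L^2$ norms.

*A common family.* Divide $[0,1]$ into $K+1$ equal intervals. Choose nonzero smooth functions $b,\beta_2,\dots,\beta_K,h$, one supported in the interior of each interval, all bounded by one and with integral zero. We take $\beta_1$ to be $b$ plus a centered perturbation supported in the last interval. Set

$$q=\frac{\|b\|^2}{\|\beta_1\|^2},\qquad \alpha=b-q\beta_1,\qquad f_{t1}=q+\zeta_t,\qquad f_{tk}=1\{t\equiv k \bmod (K+1)\}\quad(2\le k\le K).$$

Then $\int\alpha\beta=0$. After the known terms with $k\ge2$ are subtracted, the model is

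$$y_{it}=b(z_{it})+\beta_1(z_{it})\zeta_t+\varepsilon_{it}. \tag{B.6}$$

Assumption A.2(iii) holds if $\zeta_t=1\{t\equiv1 \bmod (K+1)\}$, because each residue class has frequency at least $1/(2K+2)$. It also holds with probability tending to one if $T\to\infty$ and the $\zeta_t$ are i.i.d. with bounded fourth moment and variance bounded away from zero. We use such random paths as priors. Conditioning a prior on this event changes the law of the data by $o(1)$ in total variation.

*The bound $\delta_0$ over $\mathcal P_0$.* Let $z_{it}=z_i$ be i.i.d. uniform, and put $m=\lceil n_*^{1/(2\kappa+1)}\rceil$. Compress the argument of $h$ by the factor $m$ and multiply by $\epsilon_0m^{-\kappa}$, where $\epsilon_0$ is a small constant. Let $h_1,\dots,h_m$ be translates of this function with disjoint supports in the last interval. Then $\|h_k\|^2=\epsilon_0^2m^{-2\kappa-1}\|h\|^2\le\epsilon_0^2/n_*$.

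For $\sigma\in\{-1,1\}^m$, let $\beta_1^\sigma=b+\sum_k\sigma_kh_k$. These functions have uniformly bounded Hölder norms and a common $L^2$ norm. For small $\epsilon_0$, their inner products are nonnegative and $q\ge1/2$. Hence

$$\|\alpha^\sigma-\alpha^{\sigma'}\|^2=q^2\|\beta_1^\sigma-\beta_1^{\sigma'}\|^2,\qquad \operatorname{dist}^2(\beta^\sigma,\beta^{\sigma'})\ge\frac{\|\beta_1^\sigma-\beta_1^{\sigma'}\|^2}{\|\beta_1^\sigma\|^2}.$$

Both quantities are at least a constant times $m^{-2\kappa-1}$ times the Hamming distance between $\sigma$ and $\sigma'$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). It states that, if laws indexed by neighboring $\sigma$ are within total variation $1/2$, then every estimator of $\sigma$ has expected Hamming error at least $m/4$ for some $\sigma$. That error is at most $m$, so it is at least $m/8$ with probability at least $1/8$. Rounding an estimator of $\alpha$ or $\beta$ to the nearest hypothesis then gives the bound $cm^{-2\kappa}\asymp\delta_0$. It remains to construct such laws as mixtures of models in $\mathcal P_0$.

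If $T\le N^2$, take the deterministic $\zeta_t$ above and i.i.d. standard normal errors. The Kullback–Leibler divergence between neighbors is at most $2NT\|h_1\|^2\le2\epsilon_0^2$. Pinsker's inequality gives the required bound.

If $T>N^2$, take the $\zeta_t$ i.i.d. standard normal. Let $\Gamma$ be a symmetric $N\times N$ matrix with independent standard normal entries on and above the diagonal, and put $\Sigma=I_N+\Gamma/(6\sqrt N)$. Since $\|\Gamma\|_2/\sqrt N\to2$ (Bai and Yin, 1988), the event $\mathcal E=\{\|\Sigma-I_N\|_2\le1/2\}$ has probability tending to one. Generate the errors by drawing $\Sigma$ conditional on $\mathcal E$, and then drawing the $T$ cross-sections independently from $N(0,\Sigma)$.

This error law is invariant under a change of sign of any asset or any period, so the errors are uncorrelated. Conditioning on $\Sigma$ shows that $E\max_i\|\varepsilon_i\|_T^2\lesssim1+\sqrt{N/T}$. Thus Assumption A.3 holds.

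At a cost of $o(1)$ in total variation, drop the conditioning on $\mathcal E$ and on the factors. Let $v_\sigma=(\beta_1^\sigma(z_i))_{i\le N}$ and $\Omega=v_\sigma v_\sigma'+\Sigma$. Given $(z,\Omega)$, the vectors $(y_{it}-b(z_i))_{i\le N}$ are i.i.d. $N(0,\Omega)$ over $t$; set them to zero if $\Omega$ is not positive semidefinite. This rule does not involve $\sigma$, so it suffices to compare the laws of $(z,\Omega)$. Given $z$, they are Gaussian shifts of each other. For neighbors, their divergence is at most

$$18N\,E\|v_\sigma v_\sigma'-v_{\sigma'}v_{\sigma'}'\|_F^2\lesssim N^2E\|v_\sigma-v_{\sigma'}\|^2=4N^3\|h_1\|^2\le4\epsilon_0^2.$$

A small $\epsilon_0$ completes the proof for $\mathcal P_0$.

*The bound $N^{-2}$ over $\mathcal P_1$.* Since $\mathcal P_0\subset\mathcal P_1$, only this term remains. We may assume $T\ge N$, because otherwise $N^{-2}\le\delta_0$. Put $\Delta=N^{-1/2}$, and consider $\beta_1=b+\vartheta h$ with $\vartheta\in\{0,\Delta^2\}$. These two hypotheses are at distance of order $1/N$, both for $\alpha$ and for $\beta$. We give each a prior under which the data have the same law, namely

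$$y_{it}=b(z_{it})(1+A_t)+\Delta h(z_{it})s_t+e_{it}. \tag{B.7}$$

Here the $z_{it}$ are uniform on $[0,1]$, the $A_t$ are uniform on $[-1,1]$, and the $s_t$ are uniform signs. The $e_{it}$ have density $\varphi(x)\propto1/\cosh x$. All these variables are independent.

For $\vartheta=0$, let $U_t=A_t$. For $\vartheta=\Delta^2$, let $U_t=G_{s_t}(A_t)$, where

$$G_s(x)=\frac12\int_{-1}^x(1-s\Delta w)\,dw=\frac{x+1}2+\frac{s\Delta(1-x^2)}4.$$

In both cases, $E[\Delta s_t-\vartheta A_t\mid U_t]=0$. This is immediate for $\vartheta=0$. For $\vartheta=\Delta^2$, each $G_s$ maps $[-1,1]$ increasingly onto $[0,1]$. Hence, for every bounded measurable $F$,

$$E[(\Delta s_t-\Delta^2A_t)F(U_t)]=\frac\Delta2\sum_{s=\pm1}s\int_{-1}^1F(G_s(x))G_s'(x)\,dx=0.$$

Define $\zeta_t=E[A_t\mid U_t]$ and $v_t=(A_t-\zeta_t,\ \Delta s_t-\vartheta\zeta_t)$. Then $E[v_t\mid U_t]=0$. In the second case, $|A_t-(2U_t-1)|\le\Delta/2$. In both cases, therefore, $|A_t-\zeta_t|\le\Delta$ and the entries of $v_t$ are bounded by $2\Delta$. The $\zeta_t$ are bounded and i.i.d., with variance tending to $1/3$.

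The prior draws $(U_t)$ and, independently, i.i.d. labels $\omega_{it}$ from Lemma B.6. Each draw defines a model as follows. The factor path is $\zeta_t$, and the $z_{it}$ are independent with densities $p_{\omega_{it}}$. Independently of the characteristics, draw the $v_t$ from their conditional laws given $U_t$, independently over $t$. Then draw the $\varepsilon_{it}$ independently from the densities $\varphi_{\omega_{it}}(\cdot\mid v_t)$.

In each such model, the errors are independent of the characteristics and independent over time. By Lemma B.6, they have mean zero and bounded fourth moments, and $|E[\varepsilon_{it}\varepsilon_{jt}]|\le48^2/N$ for $i\ne j$. The model thus belongs to $\mathcal P_1$ whenever its factor path satisfies Assumption A.2(iii).

Now average over the labels. By Lemma B.6, given $(U_t,v_t)_{t\le T}$, the pairs $(z_{it},\varepsilon_{it})$ are independent. Each is distributed as

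$$\big(z,\ v_{t1}b(z)+v_{t2}h(z)+e\big),$$

with $z$ uniform and $e\sim\varphi$ independent of $z$. Substitution into (B.6) gives (B.7) for both values of $\vartheta$. Under one of the two priors, any estimator therefore has error of order at least $1/N$ with probability at least $1/2-o(1)$. ∎

#### B.4.1 Technical Lemmas

The last lemma represents a small dependence between an error and a characteristic as a mixture of laws under which the two are independent.

**Lemma B.6.** *Let $b$ and $h$ be functions on $[0,1]$, bounded by one and with integral zero. There exist a discrete random label $\omega$, densities $p_\omega$ on $[0,1]$ with values in $[1/2,3/2]$, and densities $\varphi_\omega(\cdot\mid v)\le2\varphi$ such that, whenever $|v_1|,|v_2|\le10^{-3}$,*

$$E_\omega\big[p_\omega(z)\varphi_\omega(x\mid v)\big]=\varphi\big(x-v_1b(z)-v_2h(z)\big).$$

*Neither $p_\omega$ nor the law of $\omega$ depends on $v$. The mean of $\varphi_\omega(\cdot\mid v)$ is $0$, $\pm24v_1$ or $\pm24v_2$, with the choice determined by $\omega$.*

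*Proof.* We have $|\cosh(x+\mathrm iy)|\ge\cosh x\,|\cos y|$. Hence $\varphi$ is analytic on the closed unit disc around any real $x$, and its modulus there is at most $(e/\cos1)\varphi(x)\le6\varphi(x)$. Cauchy's estimate gives $|\varphi^{(r)}|\le6\,r!\,\varphi$ for all $r$.

For integers $j,k\ge0$ with $j+k\ge1$, define

$$\chi_{jk}=b^jh^k-\int b^jh^k,\qquad \varphi_{jk}=\frac{(-v_1)^j(-v_2)^k}{j!\,k!}\varphi^{(j+k)}.$$

Let $\bar\varphi(x)=\int_0^1\varphi(x-v_1b(z)-v_2h(z))\,dz$. The Taylor series of $\varphi$ converges absolutely and gives

$$\varphi\big(x-v_1b(z)-v_2h(z)\big)=\bar\varphi(x)+\sum_{j+k\ge1}\chi_{jk}(z)\varphi_{jk}(x).$$

Give the label $\omega=(j,k,s)$, with $s=\pm1$, probability $2^{-j-k}/6$. These probabilities sum to one. Set

$$p_\omega=1+s\chi_{jk}/4,\qquad \varphi_\omega=\bar\varphi+12\,s\,2^{j+k}\varphi_{jk}.$$

Averaging $p_\omega\varphi_\omega$ over $\omega$ reproduces the expansion above. Since $|\chi_{jk}|\le2$ and $\int\chi_{jk}=0$, each $p_\omega$ is a density with the stated range.

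Next, $|(\log\varphi)'|\le1$ gives $0.99\,\varphi\le\bar\varphi\le1.01\,\varphi$. The derivative bound gives

$$12\cdot2^{j+k}|\varphi_{jk}|\le72\,(0.004)^{j+k}\varphi\le0.3\,\varphi.$$

Thus $0\le\varphi_\omega\le2\varphi$. Integration by parts shows that $\int\varphi^{(r)}=0$ and $\int x\varphi^{(r)}(x)\,dx=-1\{r=1\}$ for $r\ge1$. The density $\bar\varphi$ has mean zero because $\int b=\int h=0$. Hence $\varphi_\omega$ is a density with the stated mean. ∎
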